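# Maximizing Kernel Witness Functions in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm is given for the global maximization of a signed sum $f$ of Gaussian kernels in any dimension. This is the problem of locating where two kernel density estimates differ most, and it is also the pre-image problem of kernel methods. The algorithm reaches additive error $\varepsilon$ in time $\exp(\tilde O(\|f\|_{\mathcal H}/\varepsilon))$ times a polynomial. Dimension reduction followed by exhaustive search has the square of this exponent. As a consequence, the sup-norm distance $\Delta$ between two density estimates can be approximated to any constant relative error in time $\exp(\tilde O(\Delta^{-1/2}))$ times a polynomial. We show that lowering either power would give a constant-factor approximation of the spectral norm of every $d\times d\times d$ tensor in time $\exp(d^{1-\Omega(1)})$, contrary to the conjectured hardness of tensor PCA. Weaker lower bounds hold under the exponential time hypothesis. The method also speeds up rank-one tensor approximation and the fitting of linear predictors under smooth nonconvex losses.

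## 1 Introduction

We study the problem of finding the point at which a signed sum of Gaussian kernels is largest. The dimension may be high, and nothing is assumed about the positions of the centers. One use is model criticism, where the witness function of the maximum mean discrepancy (MMD) peaks at the places where two samples disagree (Gretton et al., 2012; Lloyd and Ghahramani, 2015). The same maximization is the inner step of kernel herding (Chen et al., 2010). It is also the pre-image problem, which asks for the input whose feature vector is closest to a given element of a reproducing kernel Hilbert space (RKHS) (Schölkopf et al., 1999). These methods use local search or a finite list of candidates, with no guarantee of reaching the global maximum.

For nonnegative weights the task is to find the mode of a density estimate, and quasi-polynomial approximation schemes are known (Lee et al., 2021; Luo et al., 2023). Their analyses rely on the absence of cancellation. We know of no work that determines the complexity for signed weights. The available technique is to reduce the dimension and then search exhaustively. For a function of RKHS norm $H$, this gives additive error $\varepsilon$ in time $\exp(\tilde O((H/\varepsilon)^2))$. An exponent of order $\varepsilon^{-2}$ also appears in rank-one tensor approximation (Fernandez de la Vega et al., 2005) and in nonconvex empirical risk minimization (Zhang et al., 2015). For ReLU units it is optimal under Gap-ETH (Goel et al., 2021).

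In this paper, we cover the search space by convex cells on which the objective, apart from a radial factor, is nearly quadratic. Far fewer cells are needed for this than for making it nearly constant. Our first contribution, in Sec. 3, is a procedure that finds the right cell and optimizes the quadratic, even though the quadratic need not be concave. Our second is a dimension-free bound on third derivatives in the Gaussian RKHS. Together they reduce the exponent from $(H/\varepsilon)^2$ to $H/\varepsilon$. Our third is a reduction showing that the new exponent is optimal, provided that constant-factor approximation of the tensor spectral norm takes nearly exponential time. The improvement depends on the location being unconstrained: over a box, the power 2 is necessary under the exponential time hypothesis (ETH). Sec. 4 gives two further applications.

Several ingredients are borrowed. Cells are found by the Gaussian shift argument behind the dual Sudakov inequality (Ledoux and Talagrand, 1991, Sec. 3.3). Related random guesses are used by Zhang et al. (2015), and for cubic forms by Khot and Naor (2008) and Hsieh et al. (2024). Searching over the few nonconcave directions of a quadratic follows Vavasis (1992). Moving to the boundary within a top eigenspace adapts the "hard case" step of trust-region methods (Moré and Sorensen, 1983). Localization around a data point and Taylor truncation are as in Lee et al. (2021).

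## 2 Witness functions and hardness assumptions

We write $|\cdot|$ for the Euclidean norm, $Z$ for a standard Gaussian vector, and $C$ for absolute constants.

**Witness functions** Let $\kappa(x,v):=e^{-|x-v|^2/2}$ on $\mathbb R^d$, with RKHS $\mathcal H$. Other bandwidths reduce to this one by rescaling. The input is
$$f=\sum_{i=1}^n a_i\,\kappa(x_i,\cdot),\qquad \|a\|_1\le 1,\qquad H:=\|f\|_{\mathcal H}\le 1 .$$
For $\varepsilon\in(0,1/4]$, an *$\varepsilon$-peak* is a point $v$ with $f(v)\ge\sup f-\varepsilon$. Put $\Delta:=\|f\|_\infty$. If $f$ is half the difference of two kernel density estimates, then $2H$ is their MMD and $2\Delta$ is their sup-norm distance. Since $\|f-\kappa(v,\cdot)\|_{\mathcal H}^2=H^2+1-2f(v)$, peaks are also best pre-images.

Every $h\in\mathcal H$ is $\|h\|_{\mathcal H}$-Lipschitz and bounded by $\|h\|_{\mathcal H}$. For any weights, normalized or not,
$$\|f\|_{\mathcal H}^2=\sum_i a_if(x_i)\le\|a\|_1\|f\|_\infty. \tag{1}$$

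**Running times** Algorithms are randomized and succeed with probability at least $0.9$. The symbol "poly" denotes a fixed polynomial in the input length, and $\tilde O$ hides powers of the logarithm of the inverse additive error. We describe the algorithms over the reals. They use elementary functions, Gaussian sampling, eigendecompositions and the ellipsoid method. No step needs an eigenvalue gap or an exact solution, so polynomially many bits of precision suffice.

**Hardness assumptions** ETH states that 3-SAT on $m$ variables has no randomized $2^{o(m)}$-time algorithm. Our second assumption concerns the spectral norm $\|T\|:=\max T(u,v,w)$, the maximum being over unit vectors.

*Hypothesis T. For no $c<1$ can the spectral norm of every $d\times d\times d$ tensor be approximated within a constant factor in time $\exp(O(d^c))$.*

Known algorithms achieve a factor $O(\sqrt{d/k})$ in time $2^{O(k)}\mathrm{poly}$ (Hsieh et al., 2024). Hypothesis T is a worst-case statement, and it follows from the conjectured average-case hardness of tensor PCA. Indeed, a standard Gaussian tensor has norm $O(\sqrt d)$, so a constant-factor approximation detects a planted rank-one spike of norm $C\sqrt d$. That detection problem is conjectured to need time $\exp(d^{1-o(1)})$, as low-degree lower bounds predict (Kunisky et al., 2019).

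## 3 Upper bound on running time, matching conditional lower bound

We begin with a general search procedure. For a twice differentiable $p$, let $q_m$ be its second-order Taylor polynomial at $m$.

**Proposition 1** (Search with a quadratic model). *Let $B$ be the ball of radius $r$ about the origin of a Euclidean space. Let $p:B\to\mathbb R$ satisfy $\|\nabla^2p\|_{\mathrm{op}}\le\Lambda$, and let $N$ be a seminorm with $\mathbb EN(Z)\le w$. Assume that $p$, its first two derivatives, $N$ and its subgradients are computable in polynomial time. Suppose that an integer $k\ge1$ and a number $\eta>0$ satisfy*
$$|p(u)-q_m(u)|\le\eta\quad\text{whenever } u,m\in B \text{ and } N(u-m)\le 9wr/\sqrt k. \tag{2}$$
*Then a point $u\in B$ with $p(u)\ge\max_Bp-4\eta$ can be found in time $\mathrm{poly}\cdot(2+\Lambda r^2/\eta)^{O(k)}$.*

*Proof (sketch).* With probability $e^{-O(k)}$, a Gaussian vector is close to the maximizer in the seminorm $N$. It then defines a convex cell on which $p$ is nearly quadratic. We guess the maximizer's coordinates in the top $k+2$ eigendirections of the Hessian. We make the other directions concave by rewarding unused norm at the rate of the $(k+2)$-th eigenvalue. The reward is collected by a random step in the top eigenspace, and such a step is small in $N$. The full proof is in Sec. B. ∎

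To apply Proposition 1 we need a seminorm that controls third derivatives and has small Gaussian mean. Constructing one gives the main theorem.

**Theorem 2** (Time to find a peak). *In any dimension, an $\varepsilon$-peak of $f$ can be found in time*
$$\mathrm{poly}\cdot\exp\Big(O\Big(\min\Big\{\big(1+\tfrac H\varepsilon\big)\log^7\tfrac1\varepsilon,\ \ \varepsilon^{-2/3}\log^3\tfrac1\varepsilon\Big\}\Big)\Big).$$

*Proof (sketch).* Near a peak, $f$ is close to a Gaussian times a polynomial of degree $O(\log(1/\varepsilon))$. We enumerate $\tilde O(k)$ coordinates. In the remaining directions, the third derivatives are controlled by a seminorm of Gaussian mean $\tilde O(H/\sqrt k)$. Condition (2) gains another factor $1/\sqrt k$, so the error is $\tilde O(H/k)$. For the second bound, a weighted $\ell_3$ seminorm gives error $\tilde O(k^{-3/2})$. The full proof is in Sec. C. ∎

By (1), $H\le\sqrt\Delta$. This turns the first bound into a relative approximation.

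**Corollary 3** (Sup-norm distance). *Let $f\neq0$ and $\theta\in(0,1)$. A point $v$ with $|f(v)|\ge(1-\theta)\Delta$ can be found in time $\mathrm{poly}\cdot\exp(\tilde O(\theta^{-1}\Delta^{-1/2}))$, without knowledge of $\Delta$.*

*Proof.* For $t=2,3,\dots$, apply Theorem 2 to $f$ and $-f$ with $\varepsilon=2^{-t}$. Repeat each call $O(t)$ times, so that all stages succeed with probability $0.9$. Stop once the best point has $|f(v)|\ge\varepsilon/\theta$. Then $\Delta\le|f(v)|+\varepsilon\le(1+\theta)|f(v)|$. The rule is met as soon as $\varepsilon\le\theta\Delta/2$. Hence every call has $\varepsilon\ge\theta\Delta/4$ and $H/\varepsilon\le4/(\theta\sqrt\Delta)$. ∎

**Theorem 4** (Lower bounds). *The following running times are impossible, even with an extra factor* poly.

*(a) Under Hypothesis T: finding an $\varepsilon$-peak in time $\exp(\tilde O((1+H/\varepsilon)^c))$ with $c<1$, or finding $v$ with $|f(v)|\ge\Delta/2$ in time $\exp(\tilde O(\Delta^{-c}))$ with $c<1/2$.*

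*(b) Under ETH: finding an $\varepsilon$-peak in time $\exp(\tilde O((1+H/\varepsilon)^c))$ with $c<2/3$, or in time $\exp(\tilde O(\varepsilon^{-c}))$ with $c<1/2$.*

*(c) Under ETH: maximizing $f$ over a given box to within $\varepsilon$ in time $\exp(\tilde O((1+H/\varepsilon)^c))$ with $c<2$.*

*Proof (sketch).* For (a), we replace each linear factor of a trilinear form by its hyperbolic sine. This gives a sum of $8d^2$ kernels whose peak is within a constant factor of the spectral norm. Parts (b) and (c) encode independent sets and cuts. The full proof is in Sec. D. ∎

Under Hypothesis T, the exponents $H/\varepsilon$ and $\Delta^{-1/2}$ are therefore optimal. We do not prove their optimality from ETH alone. Also, if the running time is expressed only through the additive error $\varepsilon$, our bounds leave the power of $1/\varepsilon$ between $1/2$ and $2/3$.

## 4 Applications

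Both statements in this section are proved in Sec. E.

**1. Rank-one approximation of tensors.** The scheme of Fernandez de la Vega et al. (2005) approximates the spectral norm to within $\varepsilon\|T\|_F$ with an exponent of order $\varepsilon^{-2}$. We obtain its square root.

**Corollary 5.** *Fix $\ell\ge3$. Given a tensor $T$ of order $\ell$, unit vectors with $T(u_1,\dots,u_\ell)\ge\|T\|-\varepsilon\|T\|_F$ can be found in time $\mathrm{poly}\cdot\exp(\tilde O(1/\varepsilon))$. Under Hypothesis T, the power of $1/\varepsilon$ is optimal already for $\ell=3$.*

**2. Smooth nonconvex losses.** Zhang et al. (2015) fit a bounded linear predictor under Lipschitz losses with exponent $\tilde O(\varepsilon^{-2})$. For losses with three bounded derivatives we determine the optimal power under ETH. Up to a constant rescaling, the upper bound covers least-squares fitting of a sigmoid unit to arbitrary bounded data.

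**Corollary 6.** *Let $|x_i|\le1$. Let $\psi_i$ and their derivatives be efficiently computable, with $|\psi_i''|,|\psi_i'''|\le1$ on $[-1,1]$. Then $\frac1n\sum_i\psi_i(\langle x_i,u\rangle)$ can be minimized over $|u|\le1$ to within $\varepsilon$ in time $\mathrm{poly}\cdot\exp(O(\varepsilon^{-2/3}\log(1/\varepsilon)))$. Under ETH, the power $2/3$ is optimal for this class.*

# Supplementary Material

## A Algorithm

Algorithm 1 is one trial of the procedure in Proposition 1. Trials are repeated independently, and the output with the largest value of $p$ is kept.

Beforehand, append $k+2$ dummy coordinates on which $p$ and $N$ do not depend, and let $B$ be the ball of radius $r$ in the larger space. This preserves the hypotheses and the maximum. It also gives every Hessian at least $k+2$ nonnegative eigenvalues. The dummy coordinates are dropped from the final answer.

**Algorithm 1** (One trial). Put $\tau:=wr/\sqrt k$.

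1. Draw $y\sim\mathcal N(0,r^2I/k)$ and let $\mathcal C:=\{u\in B:N(u-y)\le3\tau\}$. Find $m\in\mathcal C$ by the ellipsoid method, and abandon the trial if this fails. Put $q:=q_m$ and $A:=\nabla^2p(m)$.
2. Let $W$ be the span of the top $k+2$ eigenvectors of $A$, and let $\lambda\ge0$ be the smallest of their eigenvalues. Put $A_+:=(A-\lambda I)P_W\succeq0$, where $P_W$ is the orthogonal projection onto $W$. Draw $c$ uniformly from $B\cap W$.
3. Find $\hat u\in\mathcal C$ that maximizes, to within $\eta$,
$$h(u):=q(u)+\tfrac\lambda2\big(r^2-|u|^2\big)-\tfrac12(u-c)^\top A_+(u-c).$$
4. Let $U:=W\cap\{\hat u,\nabla q(\hat u)\}^\perp$. Draw $\zeta$ uniformly from the sphere of radius $\sqrt{r^2-|\hat u|^2}$ in $U$, and return $\hat u+\zeta$.

## B Proof of proposition 1

Fix a maximizer $u^*$ of $p$ on $B$. We bound the probabilities of three events, and then show that a trial succeeds when all three occur.

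### B.1 Probability of a good trial

*The cell contains the maximizer.* The set $K:=\{b:N(b)\le2\tau\}$ is symmetric. Since $\mathbb EN(y)\le\tau$, we have $\mathbb P(y\in K)\ge1/2$. A change of variables and the symmetry of $K$ give
$$\mathbb P(y\in u^*+K)=e^{-k|u^*|^2/(2r^2)}\,\mathbb E\big[\cosh(k\langle u^*,y\rangle/r^2)\mathbf 1_K(y)\big]\ge\tfrac12e^{-k/2}.$$
Call this event $E_1$. On it, $u^*\in\mathcal C$.

*The guess in $W$ is accurate.* Let $\rho:=\min\{r,\sqrt{\eta/\Lambda}\}$, and let $E_2$ be the event $|c-P_Wu^*|\le\rho$. The points of $B\cap W$ that satisfy this inequality include a ball of radius $\rho/2$ in $W$. Given step 1, $E_2$ therefore has probability at least $(\rho/(2r))^{k+2}$.

*The last step is small.* Let $U'$ be a subspace of dimension $j$, and let $\xi$ be uniform on its unit sphere. Jensen's inequality gives $\mathbb EN(P_{U'}Z)\le w$. Comparison with the $\ell_1$ norm gives $\mathbb E|P_{U'}Z|\ge\sqrt{2j/\pi}$. The length and direction of $P_{U'}Z$ are independent, so
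$$\mathbb EN(\xi)\le w\sqrt{\pi/(2j)}. \tag{3}$$
Since $\dim U\ge k$, we get $\mathbb EN(\zeta)\le\sqrt{\pi/2}\,\tau$. Given steps 1–3, the event $E_3:=\{N(\zeta)\le3\tau\}$ has probability at least $1/2$.

All three events occur with probability at least $(2+\Lambda r^2/\eta)^{-O(k)}$.

### B.2 Cost of a trial

The Hessian of $h$ is $(A-\lambda I)P_{W^\perp}\preceq0$, so $h$ is concave. The set $\mathcal C$ is convex. By (3) with $j=1$, $N(b)\le2w|b|$ for every $b$. On $E_1$, it follows that $\mathcal C$ contains all points of $B$ within distance $r/(2\sqrt k)$ of $u^*$, and hence a ball of radius $r/(4\sqrt k)$. On this event, the ellipsoid method carries out steps 1 and 3 in polynomial time (Grötschel et al., 1988). Any trial that exceeds this time is abandoned.

### B.3 Value of a good trial

Since $\zeta\perp\hat u$, the output has norm $r$. Since $\zeta\in W$ and $\zeta\perp\nabla q(\hat u)$,
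$$q(\hat u+\zeta)=q(\hat u)+\tfrac12\zeta^\top A\zeta\ge q(\hat u)+\tfrac\lambda2(r^2-|\hat u|^2)\ge h(\hat u).$$
On $E_1$, $h(\hat u)\ge h(u^*)-\eta$. On $E_2$, the bounds $\lambda\ge0$ and $\|A_+\|_{\mathrm{op}}\le\Lambda$ give $h(u^*)\ge q(u^*)-\eta$. On $E_1\cap E_3$,
$$N(u^*-m)\le5\tau,\qquad N(\hat u+\zeta-m)\le9\tau.$$
Thus (2) applies at both points, and $p(\hat u+\zeta)\ge p(u^*)-4\eta$. Repeating the trial $(2+\Lambda r^2/\eta)^{O(k)}$ times proves the proposition. ∎

## C Proof of theorem 2

### C.1 Notations

Let $\mathcal F$ be the RKHS of the kernel $e^{\langle u,u'\rangle}$. Its monomials are orthogonal, with $\|u^\alpha\|_{\mathcal F}^2=\alpha!$. Multiplication by $e^{-|u|^2/2}$ is an isometry from $\mathcal F$ onto $\mathcal H$.

Let $\mathcal P_L\subset\mathcal F$ be the polynomials of degree at most $L$, and write $\partial_b:=\sum_ib_i\partial_i$. For $g\in\mathcal P_L$, the reproducing property and a computation on monomials give
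$$|g(u)|\le e^{|u|^2/2}\|g\|_{\mathcal F},\qquad\sum_i\|\partial_ig\|_{\mathcal F}^2\le L\|g\|_{\mathcal F}^2. \tag{4}$$
In particular, $\partial_b$ has operator norm at most $\sqrt L\,|b|$ on $\mathcal P_L$.

Call $g$ *accessible* if its partial derivatives of order at most three can be evaluated in polynomial time, and their inner products in $\mathcal F$ can be computed in polynomial time.

### C.2 Bound on third derivatives

**Lemma 7.** *Let $g\in\mathcal P_L$ with $\|g\|_{\mathcal F}\le1$, let $k\ge2$, and put $J:=\lceil\log_2k\rceil$. There are a subspace $V\subseteq\mathbb R^d$ of dimension at most $k(J+1)$ and a seminorm $N$ on $V^\perp$ such that*
$$\|\partial_b\partial_{b'}\partial_{b''}g\|_{\mathcal F}\le N(b)\,|b'|\,|b''|\quad(b,b',b''\in V^\perp),\qquad\mathbb EN(Z)\le\frac{C(LJ)^{3/2}}{\sqrt k}.$$
*If $g$ is accessible, then $V$, $N$ and subgradients of $N$ are computable in polynomial time.*

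*Proof.* Define $G:\mathbb R^{d\times d}\to\mathcal P_L$ by $G(M):=\sum_{i,i'}M_{ii'}\partial_i\partial_{i'}g$. Applying (4) twice gives $\operatorname{tr}(GG^*)\le L^2$.

For $0\le j<J$, let $\Pi_j$ be the spectral projection of $GG^*/L^2$ for the interval $(2^{-j-1},2^{-j}]$. Let $\Pi_J:=I-\sum_{j<J}\Pi_j$. Then
$$\|\Pi_jG\|_{\mathrm{op}}^2\le L^22^{-j}\quad(j\le J),\qquad\operatorname{rank}\Pi_j\le2^{j+1}\quad(j<J). \tag{5}$$

*The subspace.* Consider the following $J+1$ positive semidefinite quadratic forms in $b\in\mathbb R^d$:
$$\frac1{L^2}\sum_i\|\partial_i\partial_bg\|_{\mathcal F}^2,\qquad\frac{\|\partial_b\Pi_j\|_{\mathrm{HS}}^2}{L2^{j+1}}\quad(0\le j<J).$$
By (4) and (5), each has trace at most one. Let $V$ be the span of the top $k$ eigenvectors of all these forms. On $V^\perp$, each form is at most $|b|^2/k$. Hence, for unit $b\in V^\perp$,
$$\sum_i\|\partial_i\partial_bg\|_{\mathcal F}^2\le\frac{L^2}k,\qquad\|\partial_b\Pi_j\|_{\mathrm{op}}\le\beta_j:=\sqrt{\frac{L2^{j+1}}k}. \tag{6}$$
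The second inequality also holds for $j=J$, because $\beta_J\ge\sqrt L$.

*The seminorm.* For $b\in V^\perp$, let $B_j(b):V^\perp\to\mathcal P_L$ be the map $b'\mapsto\Pi_j\partial_b\partial_{b'}g$. It is linear in $b$. Define
$$N(b):=\sum_{j=0}^J\beta_j\|B_j(b)\|_{\mathrm{op}}.$$
We have $\partial_b\partial_{b'}\partial_{b''}g=\sum_j(\partial_{b''}\Pi_j)B_j(b)b'$, so (6) gives the first claim.

*The Gaussian mean.* Let $(e_i)$ be an orthonormal basis of $V^\perp$. Fix $j$ and write $B_j(Z)=\sum_iZ_iX_i$, where $X_i:=B_j(e_i)$. For unit $b'\in V^\perp$ and unit $\phi\in\mathcal P_L$, (6) and (5) give
$$\sum_i\|X_ib'\|_{\mathcal F}^2\le\frac{L^2}k,\qquad\sum_i|X_i^*\phi|^2=\sum_{i,i'}\big\langle\phi,\Pi_jG(e_ie_{i'}^\top)\big\rangle^2\le L^22^{-j}.$$
Put $\sigma_j^2:=2L^22^{-j}$. Since $2^J<2k$, we have $\sigma_j^2\ge L^2/k$. Both $\sum_iX_i^*X_i$ and $\sum_iX_iX_i^*$ therefore have operator norm at most $\sigma_j^2$, and trace at most $L^2\le k\sigma_j^2$. Their square roots have Schatten $2J$-norm at most $\sigma_jk^{1/(2J)}\le\sqrt2\,\sigma_j$.

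Lemma 9 now gives $\mathbb E\|B_j(Z)\|_{\mathrm{op}}\le C\sqrt J\,\sigma_j$. The product $\beta_j\sigma_j=2L^{3/2}/\sqrt k$ does not depend on $j$. Summing over $j$ proves the second claim.

*Computation.* Every polynomial used to construct $V$ and $N$ is a linear combination of second or third derivatives of $g$. The construction is thus linear algebra on their Gram matrices, which have polynomial size. Top singular vectors of the maps $B_j(b)$ provide a subgradient of $N$ at $b$. ∎

### C.3 Maximizing a Gaussian times a polynomial

**Lemma 8.** *Let $g\in\mathcal P_L$ be accessible, with $\|g\|_{\mathcal F}\le1$, and put $\varphi(u):=e^{-|u|^2/2}g(u)$. Let $R>0$ satisfy $(R+1)^2\le L$, let $\delta\in(0,1/2)$, and suppose that $\varphi^*:=\max_{|u|\le R}\varphi(u)>\delta$. Then a point $u$ with $|u|\le R+1$ and $\varphi(u)\ge\varphi^*-\delta$ can be found in time*
$$\mathrm{poly}\cdot\exp\big(O(L^3\delta^{-1}\log^4(L/\delta))\big).$$

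*Proof.* Take $V$ and $N$ from Lemma 7, with $k$ chosen below, and put $w:=C(LJ)^{3/2}/\sqrt k$. Enumerate the points $z$ of a $\delta/8$-net of the radius-$R$ ball of $V$. The function $\varphi$ has $\mathcal H$-norm at most one, so it is 1-Lipschitz. If $V^\perp=\{0\}$, the best net point suffices.

Otherwise, also enumerate the positive multiples $r$ of $\delta/8$ with $|z|^2+r^2\le(R+1)^2$. For some pair $(z,r)$ there is $b^\circ\in V^\perp$ with $|b^\circ|=r$ and $\varphi(z+b^\circ)\ge\varphi^*-\delta/4$.

For each pair, consider on the radius-$r$ ball of $V^\perp$ the function
$$p(b):=e^{-(|z|^2+r^2)/2}g(z+b).$$
On this ball, $|z+b|^2\le|z|^2+r^2$. By (4) and Lemma 7, $\|\nabla^2p\|_{\mathrm{op}}\le L$, and $|\partial_s^3p|\le N(s)|s|^2$ for every $s\in V^\perp$. For $u,m$ as in (2), Taylor's theorem gives
$$|p(u)-q_m(u)|\le\frac16\cdot\frac{9wr}{\sqrt k}\,(2r)^2\le\frac{CL^3J^{3/2}}k.$$
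This is at most $\eta:=\delta/8$ for some $k=O(L^3\delta^{-1}\log^{3/2}(L/\delta))$.

For the good pair, $p(b^\circ)=\varphi(z+b^\circ)$. Proposition 1 therefore returns $b$ with $p(b)\ge\varphi^*-3\delta/4>0$. Since this value is positive,
$$\varphi(z+b)=e^{(r^2-|b|^2)/2}p(b)\ge p(b).$$
We return the best point over all pairs. There are $(L/\delta)^{O(kJ)}$ pairs, and each costs $\mathrm{poly}\cdot(L/\delta)^{O(k)}$. ∎

### C.4 Bound in terms of $H/\varepsilon$

Put $R:=\sqrt{2\log(2/\varepsilon)}$. A point at distance at least $R$ from every $x_i$ has $|f|\le\varepsilon/2$. We always include one such point among the candidates. It is an $\varepsilon$-peak if $\sup f\le\varepsilon/2$.

Assume now that $\sup f>\varepsilon/2$, which implies $H>\varepsilon/2$. The supremum is attained at a point $v^*$ within distance $R$ of some center. We try every center, and translate it to the origin. For the right choice, $|v^*|\le R$.

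Write $f(u)=e^{-|u|^2/2}F(u)$, so that $\|F\|_{\mathcal F}=H$. Let $\exp_L(t):=\sum_{l\le L}t^l/l!$. The orthogonal projection of $F/H$ onto $\mathcal P_L$ is
$$g(u)=H^{-1}\sum_ia_ie^{-|x_i|^2/2}\exp_L(\langle x_i,u\rangle).$$
It has norm at most one. It is accessible because $\exp_l'=\exp_{l-1}$ and
$$\big\langle\exp_l(\langle x,\cdot\rangle),\exp_{l'}(\langle x',\cdot\rangle)\big\rangle_{\mathcal F}=\exp_{\min(l,l')}(\langle x,x'\rangle).$$

Let $\varphi:=e^{-|u|^2/2}g$. For $|u|\le R+1$, the Cauchy–Schwarz inequality gives
$$|f(u)-H\varphi(u)|^2\le H^2e^{-|u|^2}\sum_{l>L}\frac{|u|^{2l}}{l!}\le2^{-L}e^{(R+1)^2}.$$
Choose $L=O(\log(1/\varepsilon))$ with $L\ge(R+1)^2$ so that the right side is at most $(\varepsilon/8)^2$.

Put $\delta:=\varepsilon/(4H)<1/2$. Then $\varphi^*\ge(\sup f-\varepsilon/8)/H>\delta$, so Lemma 8 applies. Its output satisfies
$$f(u)\ge H(\varphi^*-\delta)-\varepsilon/8\ge\sup f-\varepsilon/2.$$
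The running time is $\mathrm{poly}\cdot\exp(O((H/\varepsilon)\log^7(1/\varepsilon)))$.

### C.5 Bound in terms of $\varepsilon$

Localize as in Sec. C.4, and enumerate the positive multiples $r\le R+1$ of $\varepsilon/8$. Since $f$ is 1-Lipschitz, one of the spheres $|u|=r$ contains a point with $f\ge\sup f-\varepsilon/8$. On the ball $|u|\le r$, put
$$p(u):=e^{(|u|^2-r^2)/2}f(u)=\sum_ia_i\exp\big(\langle x_i,u\rangle-|x_i|^2/2-r^2/2\big).$$
On this ball the $i$-th exponential is at most $\omega_i:=e^{-(|x_i|-r)^2/2}$. Define
$$N(b):=\Big(\sum_i|a_i|\,\omega_i\,|\langle x_i,b\rangle|^3\Big)^{1/3}.$$
Taylor's theorem gives $|p(u)-q_m(u)|\le N(u-m)^3/6$.

For $j=2,3$ we have $\omega_i|x_i|^j\le C(r+1)^j$. Hence $\|\nabla^2p\|_{\mathrm{op}}\le C(r+1)^2$ and
$$\mathbb EN(Z)\le\big(\mathbb EN(Z)^3\big)^{1/3}\le C(r+1).$$
Condition (2) thus holds with $\eta=\varepsilon/16$ for some $k=O(R^4\varepsilon^{-2/3})$.

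For the good radius, Proposition 1 returns $u$ with $p(u)\ge\sup f-3\varepsilon/8>0$, and then $f(u)\ge p(u)$. The running time is $\mathrm{poly}\cdot\exp(O(\varepsilon^{-2/3}\log^3(1/\varepsilon)))$. Since $H$ is computable from the Gram matrix, we can run whichever of the two algorithms has the smaller bound. ∎

## D Proof of theorem 4

The functions below are unnormalized. Dividing by $\|a\|_1$ rescales $H$ and the error together. We repeatedly use the identity $e^{-|u|^2/2}e^{\langle x,u\rangle}=e^{|x|^2/2}\kappa(x,u)$. All accuracies are inverse polynomial in $d$, so the inputs can be rounded to $O(\log d)$ bits, and $\tilde O$ hides only powers of $\log d$.

### D.1 Reduction from the tensor spectral norm

Let $T$ be a $d\times d\times d$ tensor with $\nu:=\|T\|\le1$. Its fibers $t_{ij}:=T(e_i,e_j,\cdot)$ satisfy $|t_{ij}|\le\nu$, so $\|T\|_F\le d\,\|T\|$. On $\mathbb R^{3d}$ define
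$$f(u,v,w):=e^{-(|u|^2+|v|^2+|w|^2)/2}\sum_{i,j}\sinh(u_i)\sinh(v_j)\sinh\langle t_{ij},w\rangle.$$
This is a sum of $8d^2$ kernels, with centers $(\pm e_i,\pm e_j,\pm t_{ij})$ and $\|a\|_1\le e^{3/2}d^2$. It is odd, so $\sup f=\|f\|_\infty$. We claim that
$$\nu/6\le\sup f\le\nu. \tag{7}$$

Let $M:=T(\cdot,\cdot,w)$, so that $\|M\|_{\mathrm{op}}\le\nu|w|$. Square brackets denote entrywise application of a function. Applying Lemma 10 to each term of the power series gives
$$\|\sinh[M]-M\|_{\mathrm{op}}\le\sinh(\nu|w|)-\nu|w|.$$
Hence $\|\sinh[M]\|_{\mathrm{op}}\le\sinh(\nu|w|)\le\nu\sinh|w|$. In the same way, $|\sinh[u]|\le\sinh|u|$. Since $e^{-s^2/2}\sinh s\le\sqrt e/2<1$, the upper bound in (7) follows.

For the lower bound, take unit vectors with $T(\alpha,\beta,w)=\nu$. Set $u=\operatorname{arsinh}[\alpha]$ and $v=\operatorname{arsinh}[\beta]$. Then $|u|,|v|\le1$, and
$$f(u,v,w)\ge e^{-3/2}(2\nu-\sinh\nu)\ge e^{-3/2}(2-\sinh1)\,\nu\ge\nu/6.$$

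By (1) and (7), $\|f\|_{\mathcal H}=O(d)$. If $\nu\ge1/2$, then $\sup f\ge1/12$, and the normalized function has $\Delta=\Omega(d^{-2})$. In that case, either algorithm in part (a) finds a point with $|f|\ge1/24$ in time $\exp(O(d^{c'}))$, for some $c'<1$.

Now take any nonzero tensor and rescale it to have Frobenius norm one. Run the assumed algorithm $O(\log d)$ times with this time limit.

- If it finds a point with $|f|\ge1/24$, then (7) gives $1/24\le\nu\le1$, and we stop.
- Otherwise $\nu<1/2$ with high probability. We double the tensor and repeat.

Initially $\nu\ge1/d$, so there are $O(\log d)$ rounds. This approximates the spectral norm within a constant factor, contradicting Hypothesis T.

### D.2 Reduction from independent set

Take a graph on $d$ vertices as in Lemma 12, with edge set $E$ and independence number $\alpha=\Theta(d)$. For a large constant $K$, put
$$s_i:=2\cosh u_i-2,\qquad S:=\sum_is_i,\qquad Q:=\sum_is_i^2+2\sum_{ij\in E}s_is_j,$$
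$$f(u):=e^{-|u|^2/2}(S-KQ).$$
This is a sum of $O(d)$ kernels with $\|a\|_1=O(d)$. Since $S\le2\cosh|u|-2$ and $Q\le S^2$, we have $\|f\|_\infty=O(1)$. By (1), $\|f\|_{\mathcal H}=O(\sqrt d)$.

Comparing power series gives $s_i-s_i^2/12\le u_i^2\le s_i$. Take $s_i=2/\alpha$ on a maximum independent set, and $s_i=0$ elsewhere. For large $d$ this gives
$$\sup f\ge\frac2e\Big(1-\frac{2K}\alpha\Big).$$

Conversely, if $f(u)>0$, then $Q<S$ and
$$f(u)\le S\exp\big(-S/2+Q/24-KQ/S\big).$$
For $S>24$ this is at most $24e^{-11}$, which is below the value just obtained. For $S\le24$, use $Q/24\le Q/S$, and then $Q\ge S^2/\alpha$ from Lemma 11:
$$f(u)\le S\exp\Big(-S\Big(\frac12+\frac{K-1}\alpha\Big)\Big)\le\frac2e\Big(1+\frac{2(K-1)}\alpha\Big)^{-1}.$$
Therefore
$$\frac{2(K-1)}{\alpha+2(K-1)}\le1-\frac e2\sup f\le\frac{2K}\alpha.$$

Knowing $\sup f$ to within $1/d$ thus determines $\alpha$ to relative error $O(1/K)+o(1)$. At this accuracy, the normalized instance has $1/\varepsilon=O(d^2)$ and $H/\varepsilon=O(d^{3/2})$. Lemma 12 proves part (b).

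### D.3 Reduction from maximum cut

For a graph as in Lemma 12, put
$$f(u):=e^{-|u|^2/2}\sum_{ij\in E}\big(\cosh(u_i-u_j)-1\big).$$
Again $\|a\|_1=O(d)$. By convexity, $2\cosh(u_i-u_j)\le\cosh2u_i+\cosh2u_j$, so the sum is $O(\cosh 2|u|-1)$. Hence $\|f\|_\infty=O(1)$ and $\|f\|_{\mathcal H}=O(\sqrt d)$.

On the box $[-\rho/\sqrt d,\rho/\sqrt d]^d$ with $\rho\le1$,
$$f(u)=\big(1+O(\rho^2)\big)\cdot\tfrac12\sum_{ij\in E}(u_i-u_j)^2.$$
The quadratic is convex, so it is maximized at a vertex of the box. Its maximum is $2\rho^2/d$ times the size of a maximum cut, and that size is $\Theta(d)$. For a small constant $\rho$, a small constant additive error therefore approximates the maximum cut. At this accuracy $H/\varepsilon=O(\sqrt d)$, and Lemma 12 proves part (c). ∎

## E Proofs of corollaries 5 and 6

**Corollary 5.** The polynomial $g:=T(u_1,\dots,u_\ell)/\|T\|_F$ has $\|g\|_{\mathcal F}=1$, and it is accessible because $\ell$ is fixed. Let $\varphi:=e^{-|u|^2/2}g$. Since $te^{-t^2/2}\le e^{-1/2}$, any $u$ with $\varphi(u)>0$ satisfies
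$$T\Big(\frac{u_1}{|u_1|},\dots,\frac{u_\ell}{|u_\ell|}\Big)\ge e^{\ell/2}\|T\|_F\,\varphi(u).$$
For $R=\sqrt\ell$ we have $\varphi^*=e^{-\ell/2}\|T\|/\|T\|_F$.

If $\|T\|>\varepsilon\|T\|_F$, apply Lemma 8 with $L=\lceil(R+1)^2\rceil$ and $\delta=e^{-\ell/2}\varepsilon$, and normalize the blocks of its output. Otherwise any unit vectors of nonnegative value suffice, and we always include such a candidate.

For optimality, $\|T\|_F\le d\,\|T\|$ when $\ell=3$. The choice $\varepsilon=1/(2d)$ therefore gives a factor-two approximation. ∎

**Corollary 6.** Apply Proposition 1 to the negative of the objective, with $r=\Lambda=1$ and
$$N(b):=\Big(\frac1n\sum_i|\langle x_i,b\rangle|^3\Big)^{1/3}.$$
Here $\mathbb EN(Z)\le2$, and the Taylor remainder is at most $N(u-m)^3/6$. Thus (2) holds with $\eta=\varepsilon/4$ for some $k=O(\varepsilon^{-2/3})$.

For optimality, take a graph as in Lemma 12. Use the two points $(e_i\pm e_j)/\sqrt2$ for each edge, and the loss $\psi(t)=\omega^{-3}\cos(\omega t)$ with $\omega=\pi\sqrt{2d}$. The objective equals
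$$\frac{\omega^{-3}}{|E|}\sum_{ij\in E}\cos(\pi\sqrt d\,u_i)\cos(\pi\sqrt d\,u_j).$$
This is multilinear in the cosines, so it is smallest when they all equal $\pm1$. Every sign pattern is attained on $\{0,d^{-1/2}\}^d$, which lies in the unit ball. The minimum is thus $\omega^{-3}(1-2\mu)$, where $\mu$ is the largest fraction of edges in a cut. An error $\varepsilon=\Theta(d^{-3/2})$ approximates $\mu$, and Lemma 12 applies. ∎

## F External lemmas

The following published results are used above.

**Lemma 9** (Noncommutative Khintchine inequality; Lust-Piquard and Pisier, 1991; Buchholz, 2001). *Let $X_i$ be matrices of a common size, let $Z_i$ be independent standard Gaussians, and let $s\ge2$ be an even integer. Then, in Schatten norms,*
$$\mathbb E\Big\|\sum_iZ_iX_i\Big\|_{S_s}\le C\sqrt s\,\max\Big\{\Big\|\Big(\sum_iX_i^*X_i\Big)^{1/2}\Big\|_{S_s},\ \Big\|\Big(\sum_iX_iX_i^*\Big)^{1/2}\Big\|_{S_s}\Big\}.$$

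**Lemma 10** (Schur; see Horn and Johnson, 1991, Ch. 5). *The entrywise product of matrices satisfies $\|M\circ M'\|_{\mathrm{op}}\le\|M\|_{\mathrm{op}}\|M'\|_{\mathrm{op}}$.*

**Lemma 11** (Motzkin and Straus, 1965). *In a graph with edge set $E$ and independence number $\alpha$, all nonnegative vertex weights satisfy*
$$\sum_is_i^2+2\sum_{ij\in E}s_is_j\ge\frac1\alpha\Big(\sum_is_i\Big)^2.$$

**Lemma 12** (Gap problems under ETH; from the sparsification lemma of Impagliazzo et al., 2001, the quasi-linear PCP of Dinur, 2007, and the reductions of Papadimitriou and Yannakakis, 1991). *Assume ETH. There are constants $D$ and $\gamma>0$ with the following property. For $d$-vertex graphs with all degrees between $1$ and $D$, neither the independence number nor the size of a maximum cut can be estimated to relative error $\gamma$ in time $\exp(O(d^c))$, for any $c<1$.*
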